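# How Much Can Learnable Aggregation Gain? Tight Round Complexity for I.I.D. Agents with Low-Rank Gradient Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learned aggregation weights can depend on the updates they multiply, but the convergence analysis of FMRL-LA treats them as constants. We determine what this dependence is worth for $n$ i.i.d. agents on smooth non-convex objectives of unrestricted dimension. The gradient noise has a bounded $q$-th moment, $q\ge2$, and covariance of rank at most $r$, where $r$ is fixed.

For bounded noise, one local update per round and $n>r$, the optimal number of rounds to reach gradient norm $\varepsilon$ scales as $\varepsilon^{-4+(2/3)^{r-1}}$. While noise dominates, the speedup in $n$ is $n^{2-(2/3)^{r-1}}$, which is superlinear for $r\ge2$. We find the corresponding exponents for every $q$. The upper bound uses weights in $[0,1]$ and an exact critic that returns $n$ directional derivatives per round. The lower bound covers all real weights, even those chosen with full knowledge of the objective. If $n\le r$, or if every agent makes at least two local updates at a preset learning rate, no weights improve on $\varepsilon^{-4}$ in the worst case.

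## 1 INTRODUCTION

Several federated methods learn their aggregation weights (Li et al., 2023; Tupitsa et al., 2024). FMRL-LA does so for multi-agent reinforcement learning (MARL). However, Lemma 1 and Proposition 1 in its appendix move the weights outside the expectation, so the analysis cannot detect a gain from reacting to the realized noise. Fixed-weight analyses give order $L\Delta\sigma^2/(n\tau\varepsilon^4)$ rounds at high accuracy. Here $L$ is the smoothness constant, $\Delta$ the initial gap, $\sigma$ the noise level and $\tau$ the number of local updates.

We ask how far this can improve when the update rule is kept and the weights are chosen as well as possible. The answer depends on the rank $r\ge1$ of the noise and its moment order $q\in[2,\infty]$. Put

$$s=\frac q{q-1},\qquad \gamma=\frac2{2+s},\qquad \alpha=2-(2-s)\gamma^{r-1},\tag{1}$$

with $s=1$ when $q=\infty$. Consider i.i.d. agents with $\tau=1$, $n\ge r+1$, and $L\Delta/\varepsilon^2$ above an absolute constant. Theorems 1 and 2 show that the optimal number of rounds is, up to factors depending only on $r$,

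$$K_*=\frac{L\Delta}{\varepsilon^2}\max\Big\{1,\frac{\sigma}{\varepsilon\,n^{1/s}}\Big\}^{\alpha}.\tag{2}$$

Theorem 3 shows that a second local update removes the gain.

Table 1: Optimal round complexity for bounded noise as $\varepsilon\to0$, omitting $L,\Delta,\sigma$ and factors depending on $r$.

| Local updates | Agents and rank | Rounds |
|---|---|---|
| $\tau=1$ | $n>r=1$ | $n^{-1}\varepsilon^{-3}$ |
| $\tau=1$ | $n>r=2$ | $n^{-4/3}\varepsilon^{-10/3}$ |
| $\tau=1$ | $n>r=3$ | $n^{-14/9}\varepsilon^{-32/9}$ |
| $\tau=1$ | $n\le r$ | $\varepsilon^{-4}$ |
| $\tau\ge2$ each, preset learning rate | any $n,r\ge1$ | $(n\tau)^{-1}\varepsilon^{-4}$ |

## 2 FEDERATED MARL WITH LEARNED WEIGHTS

We use the optimization model of FMRL-LA in its i.i.d. setting, where all agents share an objective $F$ and a gradient oracle. In round $k$, agent $i$ starts at $\theta_i^{k,0}=\bar\theta^k$ and makes $\tau_i^k\in[1,\tau]$ local updates. The agents and the server follow

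$$\theta_i^{k,l+1}=\theta_i^{k,l}-\eta\,g(\theta_i^{k,l}),\qquad \bar\theta^{k+1}=\bar\theta^k-\eta\sum_{i=1}^nw_i^k\sum_{l<\tau_i^k}g(\theta_i^{k,l}).\tag{3}$$

The learning rate $\eta>0$ and the counts $\tau_i^k$ are preset. A *weight rule* chooses $w^k\in\mathbb R^n$ as any measurable function of the instance, its own random seed, and all samples drawn up to and including round $k$. This covers every critic that could generate the weights. The goal is

$$\mathbb E\Big[\frac1K\sum_{k=0}^{K-1}\|\nabla F(\bar\theta^k)\|^2\Big]\le\varepsilon^2.\tag{4}$$

**Assumption 1.** $F$ is defined on a Euclidean space of any finite dimension, $\nabla F$ is $L$-Lipschitz, and $F(\bar\theta^0)-\inf F\le\Delta$.

**Assumption 2.** Each oracle call uses fresh randomness and returns $g(\theta)=\nabla F(\theta)+\xi$. The law of $\xi$ depends only on $\theta$, with $\mathbb E\xi=0$ and $\|\xi\|_q:=(\mathbb E\|\xi\|^q)^{1/q}\le\sigma$. For $q=\infty$ this means $\|\xi\|\le\sigma$ almost surely.

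**Assumption 3.** At each $\theta$, the covariance of $\xi$ has rank at most $r$. Its range may vary with $\theta$.

Assumption 2 implies the variance condition used for FMRL-LA. Assumption 3 holds for any estimator with at most $r+1$ outcomes, and mini-batching preserves it. It also holds for policy gradients over finite state and action sets, with $r=|\mathcal S|(|\mathcal A|-1)$ whatever the network size, because these are combinations of score vectors.

## 3 PROOF PRELIMINARIES

This section sets up notation and proves four lemmas. The first two serve the upper bound, and the last two serve the lower bounds. Positive constants $c,C$ are absolute, while $c_r,C_r$ depend only on $r$. They may change between occurrences.

Both bounds use the same scales. Given $S\ge1$, let $R=Sn^{1/s}$ and

$$\pi_j=S^{-s\gamma^{r+1-j}}\ \ (2\le j\le r+1),\qquad\pi_1=\pi_2,\qquad p_j=\frac{\pi_j}n,\qquad d_j=Rp_j^{1/s}=S\pi_j^{1/s}.$$

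Then $1\ge\pi_1\ge\dots\ge\pi_{r+1}$ and $d_1\ge\dots\ge d_{r+1}=1$. For $2\le j\le r$ we have $\pi_{j+1}=\pi_j^{1+s/2}$, hence $d_{j+1}^2=\pi_jd_j^2$. Also $\pi_1/d_2^2=S^{-\alpha}$ and $d_1=d_2$. Therefore

$$\frac{\pi_1\cdots\pi_{j-1}}{d_j^2}=S^{-\alpha}\quad(2\le j\le r+1),\qquad\frac1{d_1^2}\ge\frac{\pi_1}{d_1^2}=S^{-\alpha}.\tag{5}$$

For a true gradient $u$, define the *gain* of a list of vectors by

$$\Gamma(g_1,\dots,g_n)=\max\big\{2\langle u,v\rangle-\|v\|^2:\ v\in\operatorname{conv}(0,g_1,\dots,g_n)\big\}.\tag{6}$$

The gain is nonnegative and cannot decrease when the list grows. Take any $v$ in the hull and multiply it by $\langle u,v\rangle_+/(\|u\|^2+\|v\|^2)\in[0,1]$. This gives

$$\Gamma\ge\frac{\langle u,v\rangle_+^2}{\|u\|^2+\|v\|^2}.\tag{7}$$

Lemma 1 shows that, after a change of measure, $r+1$ samples cancel with constant probability.

**Lemma 1.** There is $\delta>0$, depending only on $r$, with the following property. Let $P$ be a centered law on a space of dimension at most $r$. Then there is a probability measure $\nu=\rho P$, with density $\rho>0$, such that independent $\xi_0,\dots,\xi_r\sim\nu$ admit, with probability at least $\delta$, a probability vector $w$ satisfying

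$$\sum_bw_b\xi_b=0,\qquad\sum_bw_b\,\rho(\xi_b)\le4.\tag{8}$$

*Proof.* If $P$ is concentrated at $0$, take $\rho=1$. Otherwise, assume that its support spans $\mathbb R^m$ with $m\le r$. Apply John's ellipsoid theorem to the norm $v\mapsto\mathbb E|\langle v,\xi\rangle|$. It gives an invertible linear image $Z$ of $\xi$ with

$$\|v\|/\sqrt r\le\mathbb E|\langle v,Z\rangle|\le\|v\|\quad\text{for all }v.$$

Thus $Q:=1+\mathbb E\|Z\|\le r+1$. Set $\rho=(1+\|Z\|)/Q$ and $\omega=Z/(1+\|Z\|)$. Then $\|\omega\|\le1$, $\mathbb E_\nu\omega=0$, $1/\rho\le r+1$ and $\mathbb E_\nu[1/\rho]=1$. For every unit vector $v$,

$$\mathbb E_\nu\langle v,\omega\rangle_+=\frac{\mathbb E|\langle v,Z\rangle|}{2Q}\ge2\lambda,\qquad\lambda:=\frac1{4(r+1)\sqrt r}.$$

It follows that $\nu(\langle v,\omega\rangle>3\lambda/2)\ge\lambda/2$.

Draw $M\ge r+1$ samples from $\nu$. If $M$ is large enough in terms of $r$, the following hold together with probability at least $1/2$:

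1. The convex hull of the $\omega_b$ contains the centered ball of radius $\lambda$.
2. Their average $\bar\omega$ has norm at most $\lambda$.
3. The average of the $1/\rho_b$ is at least $1/2$, where $\rho_b=\rho(\xi_b)$.

The first follows from a union bound over a $\lambda/2$-net of the sphere. The others follow from Chebyshev's inequality.

On this event, write $-\bar\omega$ as a convex combination of the $\omega_b$ and average it with $\bar\omega$. We get a probability vector $\beta$ with $\sum\beta_b\omega_b=0$ and $\beta_b\ge1/(2M)$. The numbers $\beta_b/\rho_b$ sum to at least $1/4$. Normalizing them gives (8) for the $M$ samples.

Now minimize $\sum w_b\rho_b$ over the polytope $\{w\ge0:\sum w_b=1,\ \sum w_b\xi_b=0\}$. An optimal vertex has at most $r+1$ nonzero entries. A union bound over subsets proves the claim with $\delta=\frac12\binom M{r+1}^{-1}$. ∎

Some samples used by Lemma 1 may be very rare under $P$. Their weights are then small, so discarding them leaves a small error. Lemma 2 balances rarity against this error.

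**Lemma 2.** Let $n\ge r+1$, $S\ge1$, $\|u\|=1$ and $\delta'=\delta/(64(r+1))$. Let $g_i=u+\xi_i$ be i.i.d., with $\mathbb E\xi=0$ and $\|\xi\|_q\le R=Sn^{1/s}$. Suppose $\mathbb E\|\xi-\Pi\xi\|\le\delta'$ for an orthogonal projection $\Pi$ of rank at most $r$. Then

$$\mathbb E\,\Gamma(g_1,\dots,g_n)\ge c_rS^{-\alpha}.$$

*Proof.* Apply Lemma 1 to $\Pi\xi$. Regard $\rho$ as a function of $\xi$, and let $\nu$ be the law of $\xi$ reweighted by $\rho$. Put $H=(1+\|g\|^2)^{1/2}$, so that $\|H\|_q\le3R$. For $1\le j\le r$, the event $B_j=\{\rho>1/p_j\}$ has probability at most $p_j$ and is contained in $B_1$. Hölder's inequality gives

$$\mathbb E[H\mathbf 1_{B_j}]\le3d_j,\qquad\mathbb E[H^2\mathbf 1_{B_1}]\le9R^2p_1^{1-2/q}=9d_1^2/p_1.\tag{9}$$

*Case 1: $\mathbb E[\langle u,g\rangle_+\mathbf 1_{B_1}]\ge\delta'$.* By Cauchy–Schwarz and (9),

$$\mathbb E\big[\langle u,g\rangle_+^2H^{-2}\mathbf 1_{B_1}\big]\ge\frac{\delta'^2p_1}{9d_1^2}.$$

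The $n$ events "only sample $i$ lies in $B_1$" are disjoint, and $(1-p_1)^{n-1}\ge1/e$. Applying (7) with $v=g_i$ on each of them yields $\mathbb E\Gamma\ge\delta'^2\pi_1/(9e\,d_1^2)$. Now use (5).

*Case 2: $\mathbb E[\langle u,g\rangle_+\mathbf 1_{B_1}]<\delta'$.* Draw $\xi_0,\dots,\xi_r$ independently from $\nu$. Since $\mathbb E_\nu[Y/\rho]=\mathbb EY$, Markov's inequality shows that

$$\sum_{b=0}^r\frac{\langle u,g_b\rangle_+\mathbf 1_{B_1}(\xi_b)+\|\xi_b-\Pi\xi_b\|}{\rho_b}\le\frac18\tag{10}$$

fails with probability at most $\delta/4$. With $A_r=12r(r+1)/\delta$, the same is true of

$$\sum_{b=0}^r\frac{H_b\mathbf 1_{B_j}(\xi_b)}{\rho_b}\le A_rd_j\quad\text{for all }1\le j\le r.\tag{11}$$

So (10), (11), and (8) for the vectors $\Pi\xi_b$ hold together with probability at least $\delta/2$. This event is symmetric in the samples. At the cost of a factor $(r+1)!$, we may also require $\rho_0\le\dots\le\rho_r$. By (8), $\rho_0\le4$ and $w_b\le4/\rho_b$.

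Let $j$ be the first index in $\{1,\dots,r\}$ with $\rho_j>1/p_j$, or $j=r+1$ if there is none. At the cost of a further factor $r+1$, we may fix the value of $j$. Discard the samples with $b\ge j$, all of which lie in $B_j$. What remains is

$$v=\sum_{b<j}w_bg_b=u+\sum_{b=0}^rw_b(\xi_b-\Pi\xi_b)-\sum_{b\ge j}w_bg_b.$$

By (10) and (11), $\langle u,v\rangle\ge1/2$ and $\|v\|\le3/2+4A_rd_j$. Put $p_0=1/4$. In view of (7), the set

$$\mathcal G=\big\{(\xi_0,\dots,\xi_{j-1}):\ \rho_b\le1/p_b\text{ for all }b<j,\ \ \Gamma(g_0,\dots,g_{j-1})\ge c_r/d_j^2\big\}$$

has $\nu^{\otimes j}(\mathcal G)\ge c_r$.

We return to the actual samples by rejection sampling. Form $j$ disjoint groups of $n'=\lfloor n/(r+1)\rfloor$ agents. In group $b$, accept each sample independently with probability $p_b\rho\,\mathbf 1\{\rho\le1/p_b\}$. The overall acceptance probability per sample is at most $p_b$. Thus, for $E\subseteq\{\rho\le1/p_b\}$, a first accepted sample exists and lies in $E$ with probability at least

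$$\sum_{l<n'}(1-p_b)^lp_b\,\nu(E)=\big(1-(1-p_b)^{n'}\big)\nu(E).$$

The prefactor is at least $1/4$ for $b=0$. For $b\ge1$ it is at least $n'p_b/2\ge\pi_b/(4(r+1))$. The groups are independent, so the actual samples contain a tuple in $\mathcal G$ with probability at least $c_r\pi_1\cdots\pi_{j-1}$. Hence $\mathbb E\Gamma\ge c_r\pi_1\cdots\pi_{j-1}/d_j^2$, and (5) finishes the proof. ∎

Next we build the hard objective, a vector-valued variant of the chain of Carmon et al. (2020). Its argument consists of $T$ blocks $z_t=(x_t,y_t)\in\mathbb R\times\mathbb R^D$. We use three scalar functions:

- $\Psi$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.
- $\Phi(a)=4+2\arctan a$.
- $U(a)$ equals $0$ for $a\ge0$, $a^2/2$ on $[-1,0]$, and $-a-\frac12$ for $a\le-1$.

With $a_0=1$, define

$$a_t=x_t+1-\sqrt{1+\|y_t\|^2},\qquad f=\sum_{t=1}^T\big[U(a_t)-\Psi(a_{t-1})\Phi(a_t)\big].\tag{12}$$

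Write $\nabla_tf$ for the gradient in block $t$. The *frontier* of a point is the largest $t$ with $z_t\ne0$ or $\nabla_tf\ne0$. It exists because $\nabla f(0)\ne0$. A point is *$(t,\Sigma)$-confined* if its blocks after $t$ vanish and $x_t^2\le\Sigma\|z_t\|^2$.

**Lemma 3.** There are absolute constants $L_0,G\ge1$ such that:

(a) $\nabla f$ is $L_0$-Lipschitz, and $f(0)-\inf f\le8T$.

(b) $\|\nabla_tf\|\le G$, and the $y_t$-part of $\nabla f$ is a multiple of $y_t$.

(c) At a $(t,\frac13)$-confined point, the frontier is at most $t$ and $\|\nabla f\|\ge1$.

*Proof.* We have $\nabla_tf=D_t\cdot\big(1,-y_t/\sqrt{1+\|y_t\|^2}\big)$, where

$$D_t=U'(a_t)-\Psi(a_{t-1})\Phi'(a_t)-\Psi'(a_t)\Phi(a_{t+1}),$$

and the last term is omitted for $t=T$. Both factors are bounded and Lipschitz with absolute constants, and they involve only three adjacent blocks. Also $f(0)\le0$ and $f\ge-8T$. This proves (a) and (b).

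At a $(t,\frac13)$-confined point, $|x_t|\le\|y_t\|/\sqrt2$. Since $\sqrt{1+\|y_t\|^2}\ge(1+\|y_t\|)/\sqrt2$, we get $a_t\le1-1/\sqrt2<\frac12$. Thus $D_{t'}=0$ for all $t'>t$.

Now take the first index $b$ with $a_b<1$. Then $\Psi(a_{b-1})=1$, and all three terms of $D_b$ are nonpositive. The first equals $-1$ if $a_b\le-1$. Otherwise the second is at most $-1$. ∎

Let $e_x$ be the unit vector of the $x$-coordinate of a block $z$. For $\chi\in[0,1]$, a *$\chi$-move* replaces $z$ by $z+\phi+v$, where

$$\phi\perp z,\qquad\phi\perp e_x,\qquad\|v\|\le\chi\|\phi\|.$$

Here $\phi$ will be uncancelled noise and $v$ the signal. The zero move is included. Lemma 4 limits the progress of such a move, however long it is.

**Lemma 4.** If $x^2\le\Sigma\|z\|^2$, then after a $\chi$-move $x'^2\le(\Sigma+\chi^2)\|z'\|^2$.

*Proof.* By the discriminant criterion, the hypothesis is equivalent to $\|z-\lambda e_x\|^2\ge(1-\Sigma)\lambda^2$ for all real $\lambda$. Orthogonality and Cauchy–Schwarz give

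$$\|z'-\lambda e_x\|\ge\sqrt{\|z-\lambda e_x\|^2+\|\phi\|^2}-\chi\|\phi\|\ge\sqrt{1-\chi^2}\,\|z-\lambda e_x\|.$$

Hence $\|z'-\lambda e_x\|^2\ge(1-\Sigma-\chi^2)\lambda^2$ for all $\lambda$. ∎

Finally, we fix the scaling for the lower bounds. Start at the origin and take

$$F(\theta)=\frac{4L_0\varepsilon^2}Lf\Big(\frac{L\theta}{2L_0\varepsilon}\Big),\qquad T=\Big\lfloor\frac{L\Delta}{32L_0\varepsilon^2}\Big\rfloor,\qquad R_0=\frac\sigma{2\varepsilon}.\tag{13}$$

Assumption 1 holds and $\nabla F=2\varepsilon\nabla f$. Protocol (3) for $F$ becomes protocol (3) for $f$, with noise budget $R_0$ and a rescaled learning rate that we again call $\eta$. Criterion (4) fails once we show

$$\Pr\big(\|\nabla f(\bar\theta^k)\|\ge1\text{ for all }k<K\big)\ge\tfrac12.\tag{14}$$

## 4 PROOF OF THEOREMS

For $\tau=1$, the *greedy rule* picks $w\ge0$ with $\sum_iw_i\le1$ so that $\sum_iw_ig_i$ attains the maximum in (6), where $u=\nabla F(\bar\theta^k)$. Besides the uploads, it needs only the $n$ numbers $\langle u,g_i\rangle$. It does not use $r$, $q$, $\sigma$ or $\varepsilon$.

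**Theorem 1.** Let Assumptions 1 and 2 hold, with $\tau=1$ and $\eta=1/L$. The greedy rule satisfies (4) in each of the following cases.

(a) Assumption 3 holds, $n\ge r+1$, and $K\ge C_rK_*$. In place of Assumption 3, it suffices that at each $\theta$ the mean distance of $\xi$ from some subspace of dimension at most $r$ is at most $\delta'\varepsilon/\sqrt2$.

(b) $n$ is arbitrary and $K\ge C\frac{L\Delta}{\varepsilon^2}\max\{1,\frac{\sigma^2}{n\varepsilon^2}\}$. This is the usual mini-batch rate.

*Proof.* Let $\Gamma_k$ be the gain in round $k$. Smoothness gives $F(\bar\theta^{k+1})\le F(\bar\theta^k)-\Gamma_k/(2L)$, so $\sum_k\mathbb E\Gamma_k\le2L\Delta$.

Suppose that $\mathbb E[\Gamma_k\mid\bar\theta^k]\ge\beta\|u\|^2$ whenever $\|u\|^2\ge\varepsilon^2/2$. Since $\Gamma_k\ge0$ always, the left side of (4) is then at most

$$\frac{\varepsilon^2}2+\frac{2L\Delta}{\beta K}.$$

For (a), divide all vectors by $\|u\|$ and apply Lemma 2. This gives $\beta=c_r\max\{1,\sqrt2\sigma/(\varepsilon n^{1/s})\}^{-\alpha}$. For (b), compare with the equal weights $w_i=\|u\|^2/(n\|u\|^2+\sigma^2)$, which give $\beta=(1+2\sigma^2/(n\varepsilon^2))^{-1}$. ∎

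The same proof covers the rule that minimizes $F$ itself over the convex hull of the old model and the local models.

**Theorem 2.** Let $\tau=1$ and $L\Delta\ge32L_0\varepsilon^2$. In each of the following cases there is an instance satisfying Assumptions 1–3 on which (4) fails for every $\eta$ and every weight rule.

(a) $n\ge r+1$ and $K\le c_rK_*$.

(b) $n\le r$ and $K\le c\,\frac{L\Delta}{\varepsilon^2}\max\big\{1,\frac{r+1-n}r\cdot\frac{\sigma^2}{n\varepsilon^2}\big\}$. Here the noise is bounded.

*Proof.* We use (13), with noise that always lies in the frontier block. To each round we will attach a number $\chi_k\in[0,1]$ with the following property: if $\chi_k<1$, then every choice of weights gives a $\chi_k$-move of the frontier block.

We first show what this implies. Divide the rounds into phases. A phase ends with the round in which its sum of $\chi_k^2$ first exceeds $1/3$. Suppose phase $t$ starts at a $(t,0)$-confined point, as phase 1 does. While the frontier is at most $t$, later blocks stay zero, and block $t$ moves only when it is the frontier. By induction with Lemmas 3(c) and 4, every round of phase $t$ starts at a $(t,\frac13)$-confined point. So, for $t<T$, phase $t+1$ starts at a $(t+1,0)$-confined point.

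Thus $\|\nabla f\|\ge1$ at the start of every round of the first $T$ phases. Completing these phases requires $\sum_k\chi_k^2>T/3$. By Markov's inequality, (14) holds whenever

$$\sum_{k<K}\mathbb E\chi_k^2\le T/6.\tag{15}$$

Exact gradients with $\chi_k=1$ cover all $K\le T/6$. It remains to obtain the noise-dependent terms.

Take $D=rK$. At a point with frontier $t$, put $b=\nabla_tf$. Let $e_1,\dots,e_r$ be the first $r$ coordinate vectors of $y_t$ at which the point vanishes. If there are fewer, the oracle is exact. By Lemma 3(b), each round below adds at most $r$ nonzero $y$-coordinates, so this exception never occurs in the first $K$ rounds.

*Part (a).* Put $R=R_0/(2(G+r))$ and $S=R/n^{1/s}$. If $S<1$, the noiseless bound already suffices, so assume $S\ge1$. The oracle draws a type $I$, equal to $j\in\{1,\dots,r\}$ with probability $p_j$ and to $0$ otherwise. This is possible since $\sum_{j\le r}p_j\le r/n$. Its noise is

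$$\xi=(A-1)\,b+\sum_{j=2}^rW_je_j,\qquad A=\frac{\mathbf 1\{I=1\}}{p_1},\qquad W_j=d_j\Big(\frac{\mathbf 1\{I=j\}}{p_j}-A\Big).\tag{16}$$

This noise is centered and has rank at most $r$. Moreover, $\|A\|_q=R/d_1\le R$ and $\|W_j\|_q\le R+Rd_j/d_1\le2R$. Therefore $\|\xi\|_q\le2(G+r)R=R_0$.

The frontier block moves by $v+\phi$, where

$$v=-\eta\Big(\sum_iw_iA_i\Big)b,\qquad\phi=-\eta\sum_{j=2}^r\Big(\sum_iw_iW_{i,j}\Big)e_j.$$

Let $J$ be the first type in $\{1,\dots,r\}$ that no agent draws, with $J=r+1$ if all are drawn.

- If $J=1$, then $v=0$, and we set $\chi_k=0$.
- If $2\le J\le r$, then $W_{i,J}=-d_JA_i$ for every agent. Hence $\|\phi\|\ge\eta d_J|\sum_iw_iA_i|\ge d_J\|v\|/G$, and we set $\chi_k=\min\{1,G/d_J\}$.
- If $J=r+1$, we set $\chi_k=1\le G/d_{r+1}$.

A union bound over assignments of types to distinct agents gives $\Pr(J\ge j)\le\pi_1\cdots\pi_{j-1}$. By (5),

$$\mathbb E\chi_k^2\le G^2\sum_{j=2}^{r+1}\frac{\pi_1\cdots\pi_{j-1}}{d_j^2}=rG^2S^{-\alpha}.$$

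So (15) holds for $K\le TS^\alpha/(6rG^2)$, which proves (a).

*Part (b).* Let $h_0,\dots,h_r$ be the unit vertices of a centered regular simplex in $\operatorname{span}(e_1,\dots,e_r)$. Let $\xi$ be uniform on the vectors $R_0h_j$. Distinct vertices have inner product $-1/r$. So real coefficients $\beta_j$, at most $n$ of them nonzero, satisfy

$$\Big\|\sum_j\beta_jh_j\Big\|^2=\frac{r+1}r\sum_j\beta_j^2-\frac1r\Big(\sum_j\beta_j\Big)^2\ge\frac{r+1-n}{nr}\Big(\sum_j\beta_j\Big)^2.$$

Apply this with $\beta_j$ equal to the total weight of the agents that draw $h_j$. The signal has norm at most $\eta G|\sum_iw_i|$. We may therefore take

$$\chi_k^2=\min\Big\{1,\frac{G^2nr}{(r+1-n)R_0^2}\Big\},$$

and (15) proves (b). ∎

The cancellation in Theorem 1 relies on all agents sampling at the same point. After one local update they are at different points, where the noise can have different directions.

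**Theorem 3.** Let $2\le\tau_i^k\le\tau$ for all $i,k$. Suppose $L\Delta\ge32L_0\varepsilon^2$ and $\sigma^2\ge Cn\tau\varepsilon^2$. For every $\eta>0$ and every

$$K\le c\,\frac{L\Delta\sigma^2}{n\tau\varepsilon^4},$$

there is an instance satisfying Assumptions 1–3, with $r=1$ and $q=\infty$, on which (4) fails for every weight rule.

This order is tight when all $\tau_i^k=\tau$ and $\sigma^2\ge n^2\tau\varepsilon^2$. In that case, under Assumptions 1 and 2, the weights $1/n$ with a suitable $\eta$ satisfy (4) for $K\ge128L\Delta\sigma^2/(n\tau\varepsilon^4)$.

*Proof.* Use (13), and add one coordinate $\vartheta$ on which $f$ does not depend. There are at most $N=Kn\tau$ oracle calls. Arrange each $y_t$ as an array with $M=2N^2$ rows and $N+1$ columns. Put $R=R_0/3$, and define the *row* of a point as $\lfloor M\vartheta/(\eta R)\rfloor\bmod M$.

Let $e$ be the first coordinate vector in that row of the frontier block at which the point vanishes. The noise is

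$$\xi=\zeta\,(e_\vartheta+e),\qquad\zeta\text{ uniform on }[-2R,-R]\cup[R,2R].$$

If no such $e$ exists, the oracle is exact. By Lemma 3(b), a $y$-coordinate can be nonzero only if an earlier call put noise on it, so this exception never occurs during the run. The noise is centered, has rank at most one, and has norm at most $R_0$.

Order the calls by round, then agent, then local step. A call is *late* if it is not that agent's first in the round. The row of a late call is uniform given everything before the preceding draw of $\zeta$, because $\zeta/R$ is uniform modulo 1. So, with probability at least $1-N^2/M=1/2$, no late call repeats the row of an earlier call. We work on this event.

Within round $k$, all first calls then share one vector $e$. The vectors of the late calls are orthogonal to it and to each other. All of them are orthogonal to $\bar\theta^k$.

Put $\chi=2G\sqrt{n\tau}/R$. The hypothesis on $\sigma$ ensures $\chi^2\le1/3$. We claim that if $\bar\theta^k$ is $(t,\Sigma)$-confined and $\Sigma+\chi^2\le1/3$, then $\bar\theta^{k+1}$ is $(t,\Sigma+\chi^2)$-confined.

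First consider one agent. Suppose its calls so far had frontier at most $t$, and $m$ of them had frontier $t$. Its block $t$ has received noise of norm at least $\eta R\sqrt m$ and signal of norm at most $\eta Gm$. This is a $\chi$-move. By Lemmas 4 and 3(c), its next call also has frontier at most $t$. Hence all blocks after $t$ stay zero throughout the round.

Now let $m_i$ count the late calls of agent $i$ with frontier $t$. If its first call has frontier $t$, that call leaves a nonzero coordinate in block $t$, so the second call has frontier $t$ too. Thus at most $2m_i$ of its calls affect block $t$. In that block, the noise $\phi$ and signal $v$ of the server update satisfy

$$\|\phi\|^2\ge\eta^2R^2\sum_iw_i^2m_i,\qquad\|v\|\le2\eta G\sum_i|w_i|m_i\le\chi\|\phi\|.$$

The last step uses Cauchy–Schwarz and $\sum_im_i\le n\tau$. Lemma 4 proves the claim.

Apply the claim in $T$ successive phases of $\lfloor1/(3\chi^2)\rfloor$ rounds each. This gives (14) for all $K\le T/(6\chi^2)$, which is the lower bound.

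The upper bound is the standard local SGD calculation, included for completeness. Let $\lambda=\eta\tau=n\tau\varepsilon^2/(16L\sigma^2)$, so that $L\lambda\le1/16$. Condition on $\bar\theta^k$, and put $u=\nabla F(\bar\theta^k)$. The largest root-mean-square local displacement $V$ satisfies

$$V\le\lambda\|u\|+\lambda LV+\lambda\sigma/\sqrt\tau.$$

The server step is $-\lambda(u+b+\bar\xi)$, where $b$ is the average change of the true gradient and $\bar\xi$ is the average noise. We have $\mathbb E\bar\xi=0$, $\mathbb E\|\bar\xi\|^2\le\sigma^2/(n\tau)$, and $\mathbb E\|b\|^2\le L^2V^2\le8L^2\lambda^2(\|u\|^2+\sigma^2/\tau)$. Smoothness gives

$$\mathbb EF(\bar\theta^{k+1})-F(\bar\theta^k)\le-\frac\lambda2\|u\|^2+\frac\lambda2\mathbb E\|b\|^2+\frac{L\lambda^2\sigma^2}{n\tau}.$$

Summing over rounds bounds the left side of (4) by

$$\frac{4\Delta}{\lambda K}+\frac{16L^2\lambda^2\sigma^2}\tau+\frac{4L\lambda\sigma^2}{n\tau}\le\frac{\varepsilon^2}2+\frac{\varepsilon^2}{16}+\frac{\varepsilon^2}4\le\varepsilon^2.\qquad∎$$

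For a common number of local updates, the three theorems give a complete criterion. Learned weights improve the worst-case exponent of $\varepsilon$ exactly when $\tau=1$, $n>r$ and $q>2$. Even then, the improvement in that exponent decays geometrically with $r$.

The results have limits. Theorem 1 needs an exact critic and i.i.d. agents, and our constant $C_r$ grows rapidly with $r$. The hard instances are abstract oracles whose noise directions change discontinuously, and we do not claim that they arise from Markov games.

## 5 EXTENDED RELATED WORK

**Learned aggregation.** Ren et al. (2018) weight examples by their alignment with a validation gradient. FedLAW (Li et al., 2023) and MeritFed (Tupitsa et al., 2024) optimize aggregation weights against a server-side objective. The greedy rule is an idealized form of these methods, and we claim only its analysis. The MeritFed guarantee matches uniform averaging over the identically distributed clients, which corresponds to Theorem 1(b). Theorem 1(a) improves on that rate under the rank and moment assumptions. Kuruzov et al. (2026) study weights that cancel client biases, whereas our agents are unbiased.

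**Lower bounds for stationary points.** The chain technique is due to Carmon et al. (2020). Arjevani et al. (2023) reveal each new link only rarely and obtain $\varepsilon^{-4}$ under bounded variance. Zhang et al. (2020) extend this to moments $q\in(1,2]$. For $r=1$, oracle (16) is essentially their device, and it yields the noise exponent $q/(q-1)$. The cases $r=1$ and $q=2$ of Theorem 2(a) should be credited to those ideas. For $r\ge2$ and $q>2$, our nested rare events give a strictly larger exponent.

Drori and Shamir (2020) inject bounded noise along a fresh coordinate at each step. They prove $\varepsilon^{-4}$ for single-sample SGD whose step sizes depend on observed norms and inner products. We borrow their use of fresh coordinates. Theorems 2(b) and 3 allow several agents and weights that know the objective. Theorem 1 uses a critic, so it does not conflict with lower bounds for methods that see only stochastic gradients.

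**Random convex hulls.** Wendel (1962) computes the probability that symmetric random points surround the origin. Hayakawa et al. (2023) give bounds for general laws in terms of Tukey depth. The change of density in Lemma 1 is in the spirit of Lewis (1978). To our knowledge, the truncation argument of Lemma 2, the matching law (16), and the exponent (1) for $r\ge2$ and $q>2$ are new.
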